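# On the Teaching Sets of Full-Dimensional Octagons: A Short Proof for Symbolic and Fine-Grid Examples

Claude

*Autonomous unpublished manuscript*

An inductive synthesizer must see enough examples to single out its target. For generalized octagons, Jha, Seshia and Zhu announced that the least such number is $|V_{moc}|+|F|$: the size of a smallest set of vertices touching every active hyperplane, plus the number of facets. They omitted the proof, and the statement needs hypotheses. It is false when the examples are ordinary real points, and both of its bounds can fail for integer points. In this paper, we give a short proof of both bounds for full-dimensional octagons, with every constraint available to the learner tightened until it is active. The proof allows arbitrary real constants if examples may carry a symbolic infinitesimal. It also applies to ordinary grid examples if the tightened constants are even multiples of the grid spacing, which covers every full-dimensional rational octagon on a suitable grid. Counterexamples show that these hypotheses cannot simply be dropped.

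## 1 Problem Definition

In formal inductive synthesis, a learner builds a program from the answers of an oracle. Jha and Seshia [7] showed that, for finite concept classes, the worst-case number of counterexamples required is at least the teaching dimension of Goldman and Kearns [4].

**Definition 1.1** *Let $C$ be a class of subsets, called concepts, of a domain $X$ of examples. A teaching set for $c\in C$ is a finite set of examples, labeled positive or negative, with which $c$ agrees and no other member of $C$ does. The teaching dimension of $C$ is the supremum, over $c\in C$, of the least size of a teaching set for $c$.*

Octagons are a standard numerical abstract domain [9]. Theorem 2.1 of Jha, Seshia and Zhu [8] gives a formula for their minimum teaching sets, but does not fix $X$. Read without qualification over $\mathbb R^d$ or $\mathbb Z^d$, that theorem is false (Proposition 2.1 below). What we prove is therefore a corrected statement: the same exact formula, for full-dimensional octagons with tightened constraints, over symbolic examples or a suitable grid. No proof appears in [8], and we know of no later one with which to compare ours. Our argument moves one constraint at a time and uses only elementary facts about faces of polytopes.

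Several ingredients have precedents. Goldman and Kearns [4] teach a box by positive corners and negative points one step outside it, and our teaching set follows their pattern. Zamaraeva [10] characterizes the teaching sets of lattice polytopes with unrestricted facet directions, where all vertices are needed. Our positive examples form a spanning set in the sense of [5, 3]. Symbolic infinitesimals are borrowed from linear arithmetic solvers [2]. The grid case adapts the familiar ideas of half-integrality for two-variable constraints [6] and rounding with a common threshold [1]. The proof does not invoke any result of these papers.

## 2 Teaching Octagons

Let $S_1,\dots,S_K$, where $K=2d^2$, be the linear forms $\pm p(i)$ and $\pm p(i)\pm p(j)$, $i<j$, on $\mathbb R^d$. Fix a set $A\subseteq\{1,\dots,K\}$ of forms that the learner may use.

**Definition 2.1** *The class $C_A$ consists of the bounded sets $P=\{p \mid S_k(p)\le c_k \text{ for all } k\in A\}$ with real constants $c_k$. For $A=\{1,\dots,K\}$, this is the class of all generalized octagons.*

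We always write a nonempty target $P$ with the *tightened* constants $c_k=\max_P S_k$, which does not change $P$. Each hyperplane $H_k=\{p\mid S_k(p)=c_k\}$, $k\in A$, then touches $P$, so it is *active* in the terminology of [8].

**Definition 2.2** *A minimal octagon-covering set $V_{moc}$ is a smallest set of vertices of $P$ that meets every $H_k$, $k\in A$. The set of facets of $P$ is denoted by $F$.*

Facets are the "faces" of [8], where a box has $2d$ of them. No form $S_k$ is a positive multiple of another. Hence each facet of a full-dimensional $P$ lies in exactly one $H_k$, and we identify the facet with the index $k$.

**Definition 2.3** *We use two domains of examples.*

- *The symbolic domain consists of the expressions $p+\delta u$, with $p\in\mathbb R^d$, $u\in\mathbb Z^d$ and $\delta$ a symbol. Such an example satisfies an inequality if it does so for all sufficiently small real $\delta>0$. Its base point is $p$.*
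- *The grid of real spacing $\delta>0$ is $\delta\mathbb Z^d$. A grid point is its own base point.*

*The concept defined by an octagon is the set of examples that satisfy its constraints.*

**Theorem 2.1** *Let $P\in C_A$ be full-dimensional, with tightened constants $c_k$. Let the domain be either symbolic, or a grid with $c_k\in2\delta\mathbb Z$ for all $k\in A$. Then $P$ has a teaching set in $C_A$ of size $|V_{moc}|+|F|$, and has none of smaller size.*

The hypotheses concern only the target. Competing octagons may have any dimension and any real constants. We first check that the examples we need exist.

**Lemma 2.1** *Under the hypotheses of Theorem 2.1, every vertex of $P$ is an example. For each $k\in F$, some example $q_k$ has $S_k(q_k)=c_k+\delta$ and satisfies all the other constraints of $P$.*

*Proof.* Take $p$ in the relative interior of facet $k$, so that all other constraints are strict at $p$. Take a signed coordinate vector $e$ with $S_k(e)=1$. For small $\eta>0$, the point $p+\eta e$ violates only constraint $k$. This settles the symbolic case, with $q_k=p+\delta e$.

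For the grid, scale so that $\delta=1$ and the constants are even. Given $0<\theta<1$, define $r:\mathbb R\to\mathbb Z$ by
$$r=2n \text{ on } [2n-\theta,\,2n+\theta],\qquad r=2n+1 \text{ on } (2n+\theta,\,2n+2-\theta)\qquad(n\in\mathbb Z).$$
This map is nondecreasing, and $r(c-t)=c-r(t)$ for even $c$. In particular it is odd, and $s+t\le c$ implies $r(s)+r(t)\le c$. Applied to each coordinate, it therefore preserves each inequality $S_j\le c_j$ and each inequality $S_j\ge c_j$. A vertex is the only point common to the hyperplanes $H_j$ through it, so it is fixed by $r$ and is integral.

Now write $c_k=S_k(p)=s+t$, where $s$ is the signed coordinate that $e$ increases and $t$ is the other term, or $0$. Take $\eta$ small enough also that $(s,s+\eta]$ contains no integer, and choose $\theta$ so that $r$ jumps at $s+\eta/2$. Then $r(s+\eta)=r(s)+1$. The point $q_k=r(p+\eta e)$ satisfies the other constraints, and $S_k(q_k)=r(s)+1+r(t)=c_k+1$. ∎

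*Proof of Theorem 2.1.* **Upper bound.** Label the points of $V_{moc}$ positive and the points $q_k$, $k\in F$, negative. Let $Q\in C_A$, with constants $b_k$, agree with these labels. Every $H_k$ contains a positive example, so $b_k\ge c_k$ for all $k\in A$, and $P\subseteq Q$.

For $k\in F$, it follows that only constraint $k$ of $Q$ can reject $q_k$. Hence $b_k<c_k+\delta$. In the symbolic domain, this says $b_k\le c_k$. On the grid, $S_k$ takes no value strictly between $c_k$ and $c_k+\delta$. In both cases, every example in $Q$ satisfies all the facet inequalities of $P$, and so belongs to $P$. Thus $Q$ and $P$ define the same concept.

**Lower bound.** Let $T$ be a teaching set for $P$. For $k\in F$, raise $c_k$ enough to admit $q_k$. This gives a strictly larger concept, so $T$ has a negative example that violates constraint $k$ and no other. Different facets require different examples, so $T$ has at least $|F|$ negative examples.

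The base points of the positive examples lie in $P$, and they meet every $H_k$. Otherwise, as $T$ is finite, lowering $c_k$ slightly would preserve all labels while cutting off a vertex, which is an example. Replace each base point by a vertex of the smallest face of $P$ containing it. That vertex lies on every $H_k$ through the base point, so the resulting vertices still meet every $H_k$. Hence $T$ has at least $|V_{moc}|$ positive examples. ∎

If the tightened constants are rational with common denominator $N$, the grid of spacing $1/(2N)$ satisfies the hypothesis. Evenness is used only in Lemma 2.1. When $A$ consists of the forms $\pm p(i)$ and $P$ is a full-dimensional integer box, the conclusion of that lemma holds on $\mathbb Z^d$ without evenness: add $e$ to a vertex of the facet. We recover the count $2+2d$ of Goldman and Kearns [4].

It remains to explain why the statement in [8] needs the added hypotheses.

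**Proposition 2.1** *Let the learner use all $K$ forms.*

1. *Over $\mathbb R^d$, no nonempty octagon has a teaching set.*
2. *Over $\mathbb Z^d$, $d\ge2$, the cube $[0,1]^d$ needs at least $|V_{moc}|+d2^d$ examples, although $|F|=2d$.*
3. *Over $\mathbb Z^2$, some full-dimensional octagon with integer vertices and $|V_{moc}|+|F|=12$ has a teaching set of size $8$.*
4. *In the symbolic domain, every nonempty octagon of dimension less than $d$ needs more than $|V_{moc}|+|F|$ examples, with facets taken in its affine hull. Over $\mathbb Z^d$, the octagon $\{0\}$ needs at least $3^d-1$ examples.*
5. *In either domain of Definition 2.3, the formula can fail if $V_{moc}$ is computed from the active hyperplanes of an untightened description.*

*Proof.* (1) Raising all constants slightly enlarges the octagon and preserves any finite set of labels. This obstruction is well known for intervals; see [3].

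(2) The integer solutions of
$$0\le p(1)\le2,\qquad 0\le p(j)\le1,\qquad p(1)-p(j)\le1\qquad(j\ge2)$$
are $\{0,1\}^d$ and the single further point $(2,1,\dots,1)$. Every teaching set must label that point negative. By symmetry, the same holds for all $d2^d$ points obtained by moving a vertex one step outward along an axis. The lower bound on positive examples holds as before, since the vertices are examples.

(3) Take $0\le x,y\le3$, $\ 1\le x+y\le5$, $\ |x-y|\le2$. There are eight edges, and four alternate vertices form $V_{moc}$. Label these positive and the four corners of $[0,3]^2$ negative. Each corner violates only one diagonal constraint, by $1$. As in the upper bound, a consistent octagon contains the target, and its integer points satisfy all four diagonal constraints. These imply $-\frac12\le x,y\le\frac72$, and hence $0\le x,y\le3$ for integers.

(4) For $G$ a nonempty facet of $P$, or $P$ itself, put $A_G=\{k\mid P\cap H_k=G\}$. Raise the constants indexed by $A_G$. The new octagon contains a neighborhood of a relative interior point of $G$, taken in the affine hull of $P$ if $G$ is a facet and in $\mathbb R^d$ if $G=P$. It is thus larger than $P$, so some negative example must violate only constraints in $A_G$. The sets $A_G$ are disjoint, which forces $|F|+1$ negative examples. The bound on positive examples is unchanged.

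For $\{0\}$ we follow the segment argument of [10, Lemma 9]. The $3^d-1$ segments from $0$ to the nonzero points of $\{-1,0,1\}^d$ are octagons, and any two meet only at $0$. Each requires its own negative example.

(5) Describe $[0,2]^2$ with slack diagonal constraints. Two opposite corners meet all active hyperplanes, so the formula would give $6$. After tightening, each diagonal hyperplane touches the square only at its own corner. Theorem 2.1 then shows that the true minimum is $8$, both symbolically and over $\mathbb Z^2$. ∎

## 3 Future Work

For the class of all octagons in the symbolic domain, Theorem 2.1 and Proposition 2.1(4) show that the formula holds for a nonempty target exactly when it is full-dimensional. On a grid, evenness of the constants of a full-dimensional target is only a sufficient condition, and we have not characterized all targets that obey the formula. We also leave open the exact teaching dimension of octagons over $\mathbb Z^d$. Proposition 2.1 shows that it is at least exponential in $d$, whereas $|V_{moc}|+|F|$ never exceeds $4d^2$.
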